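# TRAINING DYNAMICS OF CUMULATIVE-MAXIMUM REPAIR IN ORDERED BERNSTEIN MODELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Context-Conditioned Monotonic Response Surface Networks (CMRSN) keep their Bernstein coefficients ordered by taking cumulative maxima after every optimizer step. We ask what this training rule learns, and answer for one Bernstein block with a scalar bias under squared loss. First, the rule can turn a convex, exactly solvable problem into a divergent one. Gradient descent, started at zero and asked to fit the constant 1 on two points, has exponentially growing loss at every learning rate. We determine exactly which dimensions, degrees, and bias settings admit such divergence. Second, for continuous targets, continuous positive input densities, and large degree, training is stable but generally misses the monotonic least-squares fit. It learns the least monotonic majorant of $y-v/\rho$, where $y$ is the regression function, $\rho$ is the density, and $v$ solves a scalar equation. We prove a uniform error bound of optimal order in the degree. The same description applies to every limit of full-batch Adam.

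## 1 INTRODUCTION

Many monotonic predictors are linear in an array of coefficients that must increase along each axis. Lattices (Gupta et al., 2016) and tensor-product Bernstein polynomials are examples. A gradient step can break the order, and exact projection onto the ordered cone requires solving an isotonic regression.

CMRSN (Anonymous, 2027) use a cheaper operation: each coefficient is replaced by the largest coefficient at or below its index. Their authors note that this is not a Euclidean projection. They prove that the resulting models are monotonic and that the model family is universal. Neither result identifies the function that training produces.

Consider a quadratic Bernstein polynomial in one variable with a trainable bias. Degree two is the setting used in CMRSN. Take two examples, at $x=1/2$ and $x=1$, both labeled 1, and start all parameters at zero. Projected gradient descent with a small step drives the error to zero. With cumulative-maximum repair and any step size $\eta>0$, the root mean squared error after $t$ steps is at least

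$$\tfrac1{82}\,(1+\eta/80)^t. \tag{1}$$

The repair lets a lower coefficient carry the higher ones upward, and their opposing gradients never act back on it. Analyzing this asymmetry gives three contributions:

- A complete classification, by dimension, degree, and bias setting, of when repaired gradient descent can diverge at arbitrarily small step sizes.
- A formula for the function learned at large degree, in every dimension and from every initialization, with an optimal-order error bound.
- An extension of that formula to the limits of Adam, and an example in which repaired Adam with a frozen bias has unbounded loss.

## 2 RELATED WORK

**Monotonic correction of a fitted model.** Monotonic envelopes have been applied to kernel estimators (Mukarjee & Stern, 1994) and trained networks (Sivaraman et al., 2020). Westling et al. (2020) analyze correction by isotonic projection. Chen et al. (2021) study operators that enforce a shape, fix functions already of that shape, preserve order, and do not increase distances. One application of such an operator cannot worsen an estimate of a target with that shape. The cumulative maximum has all four properties in the supremum norm. Our results show that these properties do not even ensure bounded loss when the operator is used inside training.

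**Mismatched projections and oblique reflection.** Combining a scaled gradient with a projection in another metric can destroy descent (Bertsekas, 1982). Constraints can also destabilize stable linear systems (Souaiby et al., 2021). One-sided pushing is familiar from obliquely reflected processes (Harrison & Reiman, 1981), and stability of general Skorokhod problems is undecidable (Gamarnik & Katz, 2010). Thus the possibility that a non-normal correction misbehaves is known. Here the correction is fixed and the drift must come from Bernstein least squares. To our knowledge, neither the stability classification nor the learned function was known for this setting.

**Bernstein kernels.** Our proofs use the coefficient form of the Bernstein–Durrmeyer operator (Derriennic, 1981), together with standard likelihood-ratio ordering and maximal coupling. This operator is exponentially ill-conditioned in the degree. The main new estimate, Lemma 2, shows that it retains a degree-independent fraction of every increment of an *ordered* array over about $\sqrt N$ indices.

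## 3 METHOD

### 3.1 Problem setup

Fix a dimension $d\ge1$ and a degree $N\ge1$. Let $I=\{0,\dots,N\}^d$ and $M=|I|$, and write $\preceq$ for coordinate-wise order. For $x\in[0,1]^d$, define

$$B_k(x)=\prod_{i=1}^d\binom N{k_i}x_i^{k_i}(1-x_i)^{N-k_i},\qquad f_\phi=\sum_{k\in I}\phi_kB_k .$$

Let $\mathcal C=\{\phi:\phi_j\le\phi_k\text{ whenever }j\preceq k\}$. An *upper set* will mean a nonempty proper upward-closed set $U\subset I$, and $f_U=f_{\mathbf 1_U}$. Every $\phi\in\mathcal C$ has a level-set decomposition

$$\phi=\phi_0\mathbf 1+\sum_Ua_U\mathbf 1_U,\qquad a_U\ge0,\qquad \sum_Ua_U=\max_k\phi_k-\phi_0. \tag{2}$$

The data consist of an input distribution $\mu$, possibly empirical, and a regression function $y\in L^2(\mu)$. The loss $\frac12\|f_\phi-y\|_{L^2(\mu)}^2$ has gradient

$$g_k(\phi)=\int B_k(f_\phi-y)\,d\mu .$$

We write $\bar g(\phi)=\int(f_\phi-y)\,d\mu$ for the mean residual.

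### 3.2 Repaired training

**The repair.** Define $(Rz)_k=\max_{j\preceq k}z_j$. This operator maps into $\mathcal C$, fixes $\mathcal C$, and satisfies $Rz\ge z$ and $(Rz)_0=z_0$. It preserves order and commutes with adding constants. Consequently,

$$a\mathbf 1\le z-z'\le a'\mathbf 1\quad\Longrightarrow\quad a\mathbf 1\le Rz-Rz'\le a'\mathbf 1. \tag{3}$$

**The update.** We study the score $b+f_\theta$. This is CMRSN with one expert, no context, and no smooth block. The coefficients have step size $\eta>0$ and are repaired after each step. The bias has step size $\beta\eta$, so $\beta=0$ freezes it and $\beta=1$ gives ordinary gradient descent. Since $\sum_kB_k=1$, the score equals $f_\phi$ for the effective coefficients $\phi=\theta+b\mathbf 1$. They evolve by

$$\phi^{t+1}=R\big(\phi^t-\eta g(\phi^t)-\eta\beta\,\bar g(\phi^t)\mathbf 1\big),\qquad\phi^0\in\mathcal C. \tag{4}$$

We abbreviate $f_{\phi^t}$ to $f_t$.

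### 3.3 Theoretical guarantees

**Stability.** Theorem 1 establishes Table 1. "Bounded" refers to all data and initializations, with $\eta\le1/(2+2\beta)$. "Can diverge" means exponential growth from zero initialization for every $\eta>0$, on at most three examples that are all labeled 1.

Table 1: Behavior of the loss under Eq. (4).

| Bias | $d=1,\ N=1$ | $d=1,\ N\ge2$ | $d\ge2,\ N\ge1$ |
|---|---|---|---|
| Frozen ($\beta=0$) | Bounded | Bounded | Can diverge |
| Trained ($\beta>0$) | Bounded | Can diverge | Can diverge |

**The learned function.** Suppose that $y$ is continuous and that $\mu$ has a continuous density with $0<\rho_-\le\rho\le\rho_+$. Let $h^\uparrow(x)=\max_{x'\preceq x}h(x')$ denote the least monotonic majorant of $h$, and set

$$F(v)=\int\big[(y-v/\rho)^\uparrow-y\big]\,d\mu .$$

This function is continuous, decreases at rate at least $1/\rho_+$, and satisfies $0\le F(0)\le2\|y\|_\infty$. Hence there is a unique $v_N\in[0,2\rho_+\|y\|_\infty]$ with $v_N=\beta MF(v_N)$. Theorem 2 shows that training at large degree approaches

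$$f^\star=(y-v_N/\rho)^\uparrow . \tag{5}$$

For Lipschitz $y$ and $\rho$, the long-run uniform error is $O(N^{-1/2})$. Proposition 1 shows that this order is optimal.

If $y$ is monotonic, then $f^\star=y$. If the bias is frozen, then $f^\star=y^\uparrow$. For fixed $\beta>0$, $v_N$ tends to the zero of $F$, which is positive whenever $y$ is not monotonic.

**Adam.** By Proposition 2, every limit of the effective coefficients under repaired Adam is a fixed point of Eq. (4). Equation (5) therefore describes these limits too. Formal statements and proofs appear in Appendices A.1–A.5.

## 4 WORKED EXAMPLES

### 4.1 Fitting a constant

Take $d=1$, $N=2$, $\beta=1$, $y\equiv1$, and $\mu$ uniform on $\{1/2,1\}$. Apply Lemma 1 with $S=\{1\}$ and $\lambda=1/80$. Then $s_\lambda=10/91$, $q_\lambda(1/2)=41/364$, and $q_\lambda(1)=-40/364$. For the two upper sets, $-\int q_\lambda f_U\,d\mu$ equals $37/2912$ and $119/2912$. Both exceed $\lambda$. Since $\lambda s_\lambda/\|q_\lambda\|_{L^2(\mu)}\ge1/82$, Eq. (1) follows.

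The bias adds no expressive power here, yet freezing it makes the loss bounded at small step sizes.

### 4.2 A feature concentrated near its upper bound

Keep the same model and target, and let $\mu$ be *any* distribution on $[0.7,1]$ other than a point mass. With $u=1-x$,

$$\frac{B_1-B_0}{B_0+1}=\frac{u(2-3u)}{1+u^2}.$$

This ratio is nonnegative and strictly decreasing in $x$ on $[0.7,1]$. Each $f_U$ is strictly increasing, so its covariance with the ratio is negative under the distribution proportional to $(B_0+1)\mu$. This verifies the hypothesis of Lemma 1. Training from zero diverges for every such distribution.

### 4.3 A localized violation of monotonicity

Let $\mu$ be uniform on $[0,1]$ and $y(x)=\max\{x,1-x/\delta\}$. The ordered polynomial $f(x)=x$ has mean squared error at most $\delta$. However, $y^\uparrow\equiv1$, so Eq. (5) is constant for every $\beta$. Its mean squared error is at least $1/12-o(1)$ as $\delta\to0$. At large degree, a violation on an arbitrarily short interval erases the entire trend.

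## 5 CONCLUSION

Cumulative-maximum repair changes both the stability and the target of training. It can diverge on constant labels, and at large degree it learns a density-dependent upper envelope.

The results concern the Bernstein block with a scalar bias. They do not show that the full CMRSN architecture diverges in its reported experiments. We leave open whether the iterates always converge in the bounded cases of Table 1, and whether Adam with a trained bias can have unbounded loss.

## A THEORETICAL GUARANTEES AND PROOFS

### A.1 A certificate of exponential growth

For a nonempty set $S\subset I\setminus\{0\}$, let $B_S$ and $\phi_S$ be the averages of $B_k$ and $\phi_k$ over $S$. Assume $\int(B_0+\beta)\,d\mu>0$. For $\lambda\ge0$, define

$$s_\lambda=\frac{\int(B_S-B_0)\,d\mu}{\lambda+\int(B_0+\beta)\,d\mu},\qquad q_\lambda=B_S-B_0-s_\lambda(B_0+\beta).$$

These definitions give $\int q_\lambda\,d\mu=\lambda s_\lambda$.

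**Lemma 1 (Growth certificate).** *Suppose $s_0>0$ and $\int q_0f_U\,d\mu<0$ for every upper set $U$. Then every sufficiently small $\lambda>0$ satisfies*

$$-\int q_\lambda f_U\,d\mu\ge\lambda\quad\text{for every upper set }U. \tag{6}$$

*For any $\lambda>0$ satisfying Eq. (6), the iteration with $y\equiv1$, $\phi^0=0$, and any $\eta>0$ obeys*

$$\|f_t-y\|_{L^2(\mu)}\ge\frac{\lambda s_\lambda}{\|q_\lambda\|_{L^2(\mu)}}(1+\lambda\eta)^t .$$

*Proof.* Equation (6) follows by continuity in $\lambda$, since there are finitely many upper sets. Write $q=q_\lambda$ and $s=s_\lambda$, and put $\Phi(\phi)=\phi_S-(1+s)\phi_0$. We claim that

$$-\int qf_\phi\,d\mu\ge\lambda\Phi(\phi)\qquad(\phi\in\mathcal C).$$

Equality holds for constant arrays because $\int q\,d\mu=\lambda s$. The inequality holds for $\mathbf 1_U$ because $\Phi(\mathbf 1_U)\le1$. Equation (2) proves the claim.

The repair fixes coordinate $0$ and lowers no coordinate, so $\Phi(Rz)\ge\Phi(z)$. Therefore

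$$\Phi(\phi^{t+1})\ge\Phi(\phi^t)+\eta\int q(y-f_t)\,d\mu .$$

Set $\Psi_t=\lambda\Phi(\phi^t)+\int qy\,d\mu$. The claim gives $\int q(y-f_t)\,d\mu\ge\Psi_t$, and hence $\Psi_{t+1}\ge(1+\lambda\eta)\Psi_t$. Since $\Psi_0=\lambda s>0$, Cauchy–Schwarz finishes the proof. □

The proof applies to any target and initialization with $\Psi_0>0$. For variable steps, the growth factor becomes $\prod_t(1+\lambda\eta_t)$. For unbiased minibatch gradients, the inequalities hold in expectation. The hypotheses are finitely many strict inequalities in the moments of $\mu$, so they also hold for nearby distributions with smooth positive densities.

### A.2 Stability classification

**Theorem 1 (Exact stability classification).**

*(i) Suppose $d\ge2$, or $d=1$, $N\ge2$, and $\beta>0$. There are a uniform distribution $\mu$ on at most three points and constants $c,\lambda>0$ such that, for $y\equiv1$, $\phi^0=0$, and every $\eta>0$,*

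$$\|f_t-y\|_{L^2(\mu)}\ge c(1+\lambda\eta)^t .$$

*(ii) In all remaining cases, the loss is bounded along the trajectory for every $\mu$, $y$, $\phi^0\in\mathcal C$, and $\eta\le1/(2+2\beta)$.*

*Proof of (i).* We construct $S$, a set $A$ of one or two points, and a further point $x^\circ$ with three properties:

1. $B_S$ and $B_0$ are constant on $A$, and $B_S>B_0$ there.
2. $B_S(x^\circ)=B_0(x^\circ)$ and $B_0(x^\circ)+\beta>0$.
3. For every upper set $U$, $f_U(x^\circ)$ exceeds the average of $f_U$ over $A$.

Let $\mu$ be uniform on $A\cup\{x^\circ\}$. Then $s_0>0$ and $q_0(x^\circ)<0$. Since $q_0$ has mean zero and is constant on $A$,

$$\int q_0f_U\,d\mu=\frac{q_0(x^\circ)}{|A|+1}\Big(f_U(x^\circ)-\frac1{|A|}\sum_{x\in A}f_U(x)\Big)<0 .$$

Lemma 1 then gives the result.

For $d=1$, $N\ge2$, and $\beta>0$, take $S=\{1\}$, $A=\{1/2\}$, and $x^\circ=1$. We have $B_1(1/2)=NB_0(1/2)$ and $B_1(1)=B_0(1)=0$. Every $f_U$ is strictly increasing, so all three properties hold.

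For $d\ge2$, choose $a\in(1/2,1)$ whose odds $o=a/(1-a)$ satisfy $o^N=2+2^{-N}$. With $\mathbf e_i$ denoting unit vectors, take

$$S=\{N\mathbf e_1,N\mathbf e_2\},\qquad A=\{a\mathbf e_1,a\mathbf e_2\},\qquad x^\circ=(\tfrac12,\dots,\tfrac12).$$

On $A$, we have $B_S=a^N/2>(1-a)^N=B_0$. At $x^\circ$, both functions equal $2^{-Nd}$.

For property 3, let $H_a$ and $H$ be the distribution functions of $\mathrm{Bin}(N,a)$ and $\mathrm{Bin}(N,1/2)$. For $0\le i<N$, put $z=(1-H(i))/H(i)>2^{-N}$. Then

$$\frac{1-H_a(i)}{H_a(i)}=\frac{\sum_{l>i}\binom Nl o^l}{\sum_{l\le i}\binom Nl o^l}\le o^Nz<2z+z^2 .$$

Thus $H_a(i)>(1+z)^{-2}=H(i)^2$.

Given $U$, let $i_l$ be the largest integer in $\{0,\dots,N\}$ with $i_l\mathbf e_l\notin U$, for $l=1,2$. Then $1-f_U(a\mathbf e_l)=H_a(i_l)$. Every $k\notin U$ has $k_1\le i_1$ and $k_2\le i_2$, so

$$1-f_U(x^\circ)\le H(i_1)H(i_2)\le\frac{H(i_1)^2+H(i_2)^2}2\le\frac{H_a(i_1)+H_a(i_2)}2 .$$

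The last inequality is strict unless $i_1=i_2=N$. In that case the first is strict, because $f_U(x^\circ)>0$. This proves property 3.

*Proof of (ii).* Here $d=1$, and either $\beta=0$ or $N=1$. Two degenerate cases are immediate. If $\mu$ is a point mass with residual $r$, Eq. (3) places the next residual between $r/2$ and $r$. If $\beta=0$ and $\mu$ is supported on $\{0,1\}$, every coefficient stays in the convex hull of the initial coefficients and the labels.

Otherwise, define

$$m_k=\int(B_k+\beta)\,d\mu,\qquad \nu_k=\frac{(B_k+\beta)\mu}{m_k},\qquad e_k=\int(f_\phi-y)\,d\nu_k,\qquad w_j=\int B_j\,d\nu_0 .$$

All $m_k$ and $w_j$ are positive. The update is $\phi^+=R\big((\phi_k-\eta m_ke_k)_k\big)$, with $\eta m_k\le1/2$.

The ratio $(B_k+\beta)/(B_0+\beta)$ is nondecreasing wherever its denominator is positive. The denominator can vanish only at $x=1$. Hence $\nu_k$ stochastically dominates $\nu_0$.

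If $\nu_k=\nu_0$, then $e_k=e_0$. If not, $\int f_U\,d\nu_k>\int f_U\,d\nu_0$ for every upper set $U$, since $f_U$ is strictly increasing. By Eq. (2), there is therefore a constant $K$ such that $e_k\ge e_0$ for all $k$ whenever $\phi_N-\phi_0\ge K$. When $\phi_N-\phi_0<K$, every $e_k$ equals $\phi_0+O(1)$. Consequently, outside a bounded subset of $\mathcal C$,

$$e_k\ge2\min\{e_0,0\}\quad\text{for all }k. \tag{7}$$

We show that $W(\phi)=\max\{e_0,0\}-w_0\phi_0$ does not increase when Eq. (7) holds.

- If $e_0\le0$, Eq. (3) gives $\phi^+\le\phi+|e_0|\mathbf 1$, so $e_0^+\le0$. Also $\phi_0^+\ge\phi_0$. Hence $W(\phi^+)\le W(\phi)$.
- If $e_0>0$, then $\phi^+\le\phi$ and $\phi_0^+=\phi_0-\eta m_0e_0$. Thus $\max\{e_0^+,0\}\le e_0-w_0\eta m_0e_0$, and again $W(\phi^+)\le W(\phi)$.

One step maps bounded sets to bounded sets, so $W$ is bounded above along the trajectory. Finally,

$$W(\phi)=\max\Big\{\sum_{j\ge1}w_j\phi_j-\int y\,d\nu_0,\ -w_0\phi_0\Big\}.$$

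The second entry bounds all ordered coefficients from below. The first then bounds $\phi_N$ from above. □

### A.3 Local increments of ordered arrays

The function $MB_k$ is the density of a random vector $X_k$ with independent $\mathrm{Beta}(k_i+1,N-k_i+1)$ coordinates. Given $X_k$, draw $J_k\in I$ with probabilities $B_j(X_k)$. Define

$$(P\phi)_k=\mathbb E f_\phi(X_k)=\mathbb E\,\phi_{J_k}.$$

Let $r=\lceil3\sqrt N\rceil$, let $(\sigma k)_i=\max\{k_i-r,0\}$, and set $V(z)=\max_k(z_k-z_{\sigma k})$.

**Lemma 2 (Degree-independent increment bounds).** *For all $z\in\mathbb R^I$, $\phi\in\mathcal C$, and $k\in I$:*

*(a) $V(Rz)\le V(z)$;*

*(b) $(P\phi)_k-(P\phi)_{\sigma k}\ge16^{-d}(\phi_k-\phi_{\sigma k})$;*

*(c) $\|P\phi-\phi\|_\infty\le(1+\sqrt d)V(\phi)$.*

*Proof.* For (a), choose $j\preceq k$ with $(Rz)_k=z_j$. Since $\sigma j\preceq\sigma k$, we have $(Rz)_k-(Rz)_{\sigma k}\le z_j-z_{\sigma j}$.

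For (b), first take $d=1$. The variable $J_k$ is beta-binomial, with probabilities

$$p_k(j)=\frac{N+1}{2N+1}\binom Nk\binom Nj\Big/\binom{2N}{k+j}.$$

Its mean is within 1 of $k$ and its variance is at most $N/2$. Thus $\mathbb E(J_k-k)^2\le2N$.

To realize $J_k$, draw $N+1$ red and $N$ blue independent uniform points, and count the blue points below the $(k+1)$st red point. The event $J_k\le k$ says that red has a majority among the first $2k+1$ points. Recoloring one designated red point exchanges the roles of the colors and can only hurt red. Hence $\mathbb P(J_k\le k)\ge1/2$. Reflection gives $\mathbb P(J_k\ge k)\ge1/2$.

For $k\ge1$ and $k'=\sigma k$, we claim that

$$\mathbb P(J_{k'}\le k')-\mathbb P(J_k\le k')\ge\tfrac14,\qquad \mathbb P(J_k\ge k)-\mathbb P(J_{k'}\ge k)\ge\tfrac14. \tag{8}$$

If $k\ge r$, both subtracted probabilities are at most $2N/r^2\le2/9$, which suffices. If $k<r$, then $k'=0$, $p_0(0)\ge1/2$, and $p_k(0)\le p_1(0)=p_0(0)/2$. This proves the first inequality, and also the second when $k=1$. For $k\ge2$, use

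$$\mathbb P(J_0\ge2)=\frac{N(N-1)}{(2N+1)2N}\le\frac14 .$$

The ratio $p_{k+1}(j)/p_k(j)$ is proportional to $(k+j+1)/(2N-k-j)$, which increases with $j$. Therefore the support of $(p_{k'}-p_k)_+$ lies to the left of the support of $(p_k-p_{k'})_+$.

Couple $J_{k'}$ and $J_k$ to be equal on their common mass. On the remaining mass $\tau\le1$, draw them independently from these two normalized excess measures. Then $J_{k'}\le J_k$ always, and Eq. (8) gives

$$\mathbb P(J_{k'}\le k',\ J_k\ge k)\ge\tau(4\tau)^{-2}\ge1/16 .$$

For $k=0$, the identical coupling gives probability at least $1/2$.

In dimension $d$, use these couplings independently across coordinates. The difference $\phi_{J_k}-\phi_{J_{\sigma k}}$ is always nonnegative. It is at least $\phi_k-\phi_{\sigma k}$ with probability at least $16^{-d}$, proving (b).

For (c), put $n=\lceil\|j-k\|_\infty/r\rceil$. Then $\sigma^nj\preceq k$, so $\phi_j\le\phi_k+nV(\phi)$. The same holds with $j$ and $k$ exchanged. Now take $j=J_k$ and use $\mathbb E\|J_k-k\|_\infty\le\sqrt{2Nd}$. □

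### A.4 The learned function

Define

$$\omega(h)=\sup_{\|x-x'\|_\infty\le N^{-1/2}}|h(x)-h(x')|,\qquad\varepsilon_N=\omega(y)+\|y\|_\infty\,\omega(\rho).$$

In this subsection, positive constants $c,C$ depend only on $d,\rho_-,\rho_+$.

**Theorem 2 (Repair learns a density-dependent envelope).** *Let $y$ and $\rho$ be continuous, with $0<\rho_-\le\rho\le\rho_+$. Suppose $\omega(\rho)\le c$, which holds for all large $N$. For every $\beta\ge0$, $0<\eta\le(\beta+\rho_+/M)^{-1}$, and $\phi^0\in\mathcal C$,*

$$\big\|f_t-(y-v_N/\rho)^\uparrow\big\|_\infty\le Ce^{-c\eta t/M}\big(\|\phi^0\|_\infty+\|y\|_\infty\big)+C\varepsilon_N .$$

*Proof.* Write $\alpha=\eta/M$, $y_k=y(k/N)$, and $\rho_k=\rho(k/N)$. We repeatedly use

$$|h(x)-h(x')|\le\big(1+\sqrt N\|x-x'\|_\infty\big)\,\omega(h). \tag{9}$$

*Step 1: A contracting comparison map.* Define

$$T\phi=R\Big(\big(\phi_k-\alpha\rho_k(\phi_k-y_k)-\eta\beta\bar g(\phi)\big)_k\Big).$$

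Let $\|u\|_*$ be the length of the smallest interval containing zero and all entries of $u$. This is a norm, and $\|u\|_\infty\le\|u\|_*\le2\|u\|_\infty$.

For $u=\phi-\phi'$, denote that interval by $[-a,a']$. It also contains $\bar u=\int f_u\,d\mu$. Put $\kappa=1-\alpha\rho_-$. The step-size condition gives $0\le1-\alpha\rho_k\le\kappa$ and $\eta\beta\le\kappa$. By Eq. (3), all entries of $T\phi-T\phi'$ lie in

$$[-\kappa a-\eta\beta\bar u,\ \kappa a'-\eta\beta\bar u].$$

This interval contains zero, so

$$\|T\phi-T\phi'\|_*\le(1-\alpha\rho_-)\|\phi-\phi'\|_* . \tag{10}$$

*Step 2: Its fixed point.* Let $h$ be continuous, and let $\mathbf h=(h(k/N))_k$. Rounding down to the grid shows that $|(R\mathbf h)_k-h^\uparrow(k/N)|\le\omega(h)$. Also $\omega(h^\uparrow)\le\omega(h)$: if $z\preceq x$, the coordinate-wise minimum $z\wedge x'$ lies below $x'$ and within $\|x-x'\|_\infty$ of $z$. Equation (9) and the binomial variance now give

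$$\|f_{R\mathbf h}-h^\uparrow\|_\infty\le C\omega(h). \tag{11}$$

Set $\mathbf h^v=(y_k-v/\rho_k)_k$ and $\hat F(v)=\bar g(R\mathbf h^v)$. Like $F$, the function $\hat F$ is continuous and decreases at rate at least $1/\rho_+$. Let $\hat v$ be the unique solution of $\hat v=\beta M\hat F(\hat v)$, and put $\hat\phi=R\mathbf h^{\hat v}$.

The argument of $R$ in $T\hat\phi$ has entries $\hat\phi_k-\alpha\rho_k(\hat\phi_k-\mathbf h^{\hat v}_k)$. It lies between $\mathbf h^{\hat v}$ and $R\mathbf h^{\hat v}$. Hence $T\hat\phi=\hat\phi$.

If $\beta=0$, then $\hat v=v_N=0$. Otherwise, $v/(\beta M)-\hat F(v)$ increases at rate at least $1/\rho_+$ and vanishes at $\hat v$. Since $\omega(y-v_N/\rho)\le C\varepsilon_N$, Eq. (11) yields

$$|\hat v-v_N|\le\rho_+|F(v_N)-\hat F(v_N)|\le C\varepsilon_N .$$

In both cases, Eqs. (3) and (11), together with $\varepsilon_N\le C\|y\|_\infty$, give

$$\|f_{\hat\phi}-f^\star\|_\infty\le C\varepsilon_N,\qquad\|\hat\phi\|_\infty\le C\|y\|_\infty. \tag{12}$$

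*Step 3: Training contracts local increments.* Put

$$V_t=V(\phi^t),\qquad D_t=\|\phi^t-\hat\phi\|_*,\qquad E_t=\varepsilon_N+\omega(\rho)\|\phi^t\|_\infty .$$

We have $Mg_k(\phi^t)=\mathbb E[\rho(X_k)(f_t-y)(X_k)]$ and $\mathbb E\|X_k-k/N\|_\infty\le CN^{-1/2}$. Equation (9) therefore gives

$$\big|Mg_k(\phi^t)-\rho_k\big((P\phi^t)_k-y_k\big)\big|\le CE_t. \tag{13}$$

Let $z$ be the argument of $R$ in Eq. (4). The bias term cancels in $z_k-z_{\sigma k}$. Since $r/N\le4N^{-1/2}$, Eqs. (9) and (13) imply

$$z_k-z_{\sigma k}\le\phi^t_k-\phi^t_{\sigma k}-\alpha\rho_k\big[(P\phi^t)_k-(P\phi^t)_{\sigma k}\big]+C\alpha E_t .$$

With $\gamma=16^{-d}\rho_-$, Lemma 2(a,b) gives

$$V_{t+1}\le(1-\alpha\gamma)V_t+C\alpha E_t. \tag{14}$$

*Step 4: Combining the contractions.* Equation (13), Lemma 2(c), and Eq. (3) show that $\|\phi^{t+1}-T\phi^t\|_*\le C_1\alpha(V_t+E_t)$ for a constant $C_1$. By Eq. (10),

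$$D_{t+1}\le(1-\alpha\rho_-)D_t+C_1\alpha(V_t+E_t).$$

Set $Z_t=D_t+(2C_1/\gamma)V_t$. Combining this inequality with Eq. (14) gives

$$Z_{t+1}\le(1-\alpha\gamma/2)Z_t+C\alpha E_t .$$

By Eq. (12), $E_t\le C\varepsilon_N+\omega(\rho)Z_t$. For sufficiently small $\omega(\rho)$, it follows that

$$Z_{t+1}\le(1-\alpha\gamma/4)Z_t+C\alpha\varepsilon_N .$$

Iterate, using $Z_0\le C(\|\phi^0\|_\infty+\|y\|_\infty)$. The bound $\|f_t-f_{\hat\phi}\|_\infty\le Z_t$ and Eq. (12) complete the proof. □

**Proposition 1 (Optimal order).** *Let $\rho\equiv1$. For every $N$, there is a monotonic 1-Lipschitz target such that every $\phi\in\mathcal C$ satisfies $\|f_\phi-f^\star\|_\infty\ge\varepsilon_N/6=1/(24\sqrt N)$.*

*Proof.* Take $\delta=1/(4\sqrt N)$ and $y(x)=\min\{(x_1-1/2)_+,\delta\}$. Then $f^\star=y$ and $\varepsilon_N=\delta$. By Pinsker's inequality, $\mathrm{Bin}(N,1/2+\delta)$ and $\mathrm{Bin}(N,1/2)$ have total variation distance at most $\sqrt{2N}\delta<1/2$. The restriction $f$ of $f_\phi$ to the first axis has ordered coefficients, so

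$$f(1/2+\delta)-f(1/2)\le\tfrac12\big(f(1)-f(0)\big).$$

If the uniform error is $e$, then $\delta-2e\le(\delta+2e)/2$. Thus $e\ge\delta/6$. □

### A.5 Adam

We consider full-batch Adam with constant step size $\eta$, no weight decay, and fixed moment parameters $\gamma_1,\gamma_2\in[0,1)$. Its direction is $\hat m/(\sqrt{\hat s}+\epsilon)$, where $\epsilon>0$. The bias-corrected moments $\hat m$ and $\hat s$ are weighted averages of past gradients and their squares. Their weights at lag $j$ are proportional to $\gamma_1^j$ and $\gamma_2^j$. As in CMRSN, repair leaves these moments unchanged.

**Proposition 2 (Limits and divergence of repaired Adam).**

*(i) If the effective coefficients converge, their limit is a fixed point of Eq. (4), with $\beta=1$ for a trained bias and $\beta=0$ for a frozen bias. Under the assumptions on $y$, $\rho$, and $N$ in Theorem 2, the limiting score is within $C\varepsilon_N$ of $f^\star$.*

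*(ii) Let $d\ge2$ and $N\ge1$, and freeze the bias. There are a distribution on three pairwise incomparable points, labels in $\{-1,1\}$, and $\gamma>0$ with the following property. For all sufficiently small $\eta$ and $\epsilon$, every $\phi^0\in\mathcal C$ with $\|\phi^0\|_\infty\le\gamma$ gives $\|f_t-y\|_{L^2(\mu)}\ge\gamma\eta t$.*

*Proof of (i).* For $\phi\in\mathcal C$, the equation $R(\phi-u)=\phi$ holds exactly when $u\ge0$ and every $k$ has some $j\preceq k$ with $\phi_j=\phi_k$ and $u_j=0$. It therefore depends on $u$ only through its signs.

Let $\psi(a)=a/(|a|+\epsilon)$. With a trained bias, a limit of Adam satisfies this equation with $u_k=\psi(g_k)+\psi(\bar g)$. Since $\psi$ is odd and strictly increasing, $u_k$ has the sign of $g_k+\bar g$. With a frozen bias, omit the terms containing $\bar g$. The limit is thus fixed by Eq. (4) at every step size. Apply Theorem 2 to the constant trajectory and let $t\to\infty$.

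*Proof of (ii).* It suffices to take $d=2$. For data on the face $x_3=\dots=x_d=0$, the coefficients on that face evolve autonomously and determine the loss.

Choose $0<p<a<1$ with $p^N=0.3$ and $a^N=0.49$. Give the points $(a,0),(0,a),(p,p)$ masses $w/2,w/2,1-w$ and labels $1,1,-1$. Let $u_k=1$ if $\max\{k_1,k_2\}=N$, and $u_k=-1$ otherwise. At the three points, $f_u$ equals $-0.02,-0.02,0.02$. Hence

$$g(\phi)=G(\phi+50u),\qquad G_{jk}=\int B_jB_k\,d\mu,\qquad\|G\|_{\infty\to\infty}\le1 .$$

Put $\tau=a(1-p)/(p(1-a))$. Since $(1-p)/(1-a)\ge(1-p^N)/(1-a^N)>1$,

$$\tau^N\ge\frac{49}{30}\cdot\frac{70}{51}>2 .$$

Consider the ratio $[B_k(a,0)+B_k(0,a)]/B_k(p,p)$, normalized to equal 1 at $k=0$. It equals $\tau^j/2$ at $(j,0)$ and $(0,j)$ for $j\ge1$, and vanishes at all other nonzero indices. Its maximum is attained exactly at $(N,0)$ and $(0,N)$. We can therefore choose $w\in(0,1)$ so that $Gu$ is negative at these two indices and positive elsewhere.

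Let $\chi=\operatorname{sign}(Gu)$ and $\gamma=\frac12\min_k|(Gu)_k|\le\frac12$. The two indices are the minimal elements of $\{k:u_k=1\}$, so

$$R(\eta tu-\eta\chi)=\eta(t+1)u\qquad(t\ge0). \tag{15}$$

We prove by induction that all preceding steps have supremum norm at most $2\eta$ and that

$$\|\phi^t-\eta tu\|_\infty\le\gamma(50+\eta t).$$

Both statements hold at $t=0$. At time $t$, they imply

$$\chi_kg_k(\phi^t)\ge\gamma(50+\eta t),\qquad |g_k(\phi^{t-j})-g_k(\phi^t)|\le2\eta j .$$

The lag weights have second moments bounded uniformly in $t$. By the triangle inequality and Minkowski's inequality,

$$\hat m_k=g_k(\phi^t)+O(\eta),\qquad\sqrt{\hat s_k}=|g_k(\phi^t)|+O(\eta),$$

with constants depending only on $\gamma_1,\gamma_2$. Since $|g_k(\phi^t)|\ge50\gamma$, the Adam direction is within $\gamma$ of $\chi$ when $\eta$ and $\epsilon$ are small, uniformly in $t$.

By Eqs. (3) and (15), the next step has norm at most $2\eta$, and the distance from $\eta tu$ grows by at most $\gamma\eta$. This closes the induction. Finally, $\|f_t-y\|_{L^2(\mu)}\ge|g_k(\phi^t)|\ge\gamma\eta t$. □
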